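# Fluctuating group size and the maximal diversity of cooperative investments in the *Dictyostelium* game

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the benefits and costs of cooperation combine multiplicatively, fluctuations in group size can split a population into cooperators and cheaters. The standard example is the *Dictyostelium* game, in which a player investing $r$ in a group with mean investment $\bar r$ earns $(1-r)e^{a\bar r}$. We determine, up to a constant factor, how much diversity such fluctuations can maintain in this game in an infinite population. Suppose that no group has more than $K\le\infty$ members, and let $\kappa=\min\{a^{1/2},K^{1/3}\}$. For every group-size distribution, fewer than $3+9\kappa$ strategies can coexist, whether or not they are at equilibrium. Conversely, whenever $2\le n\le\kappa/450$, a suitably chosen distribution supports $n$ strategies that are demographically stable, convergence stable, and uninvadable. In this construction the strategies may be prescribed within a window, but all except one are rare. A second construction, for $n\le\kappa/1000$, allows arbitrary frequencies with closely spaced strategies. It also yields a chain of evolutionary branching points with $1,\dots,n-1$ strategies.

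## 1. Introduction

Members of a cooperating population often differ in how much they contribute. Such differences can arise from selection alone. Doebeli et al. (2004) showed that gradual evolution in the continuous snowdrift game can divide a uniform population into high and low investors, an outcome they called the tragedy of the commune.

Brännström and Dieckmann (2005) found a similar division in a model of the social amoeba *Dictyostelium*, whose strains invest in the stalk of a shared fruiting body. There the division is caused by variation in the number of founding spores. Brännström et al. (2011) explained this finding within a general classification. For payoffs that depend on a player's own investment and on the group's mean investment, group size $k$ affects evolutionary branching only through the averages $\langle k\rangle$ and $\langle k^{-1}\rangle$. Fluctuations hinder branching when benefits and costs are additive, and can induce it when they are multiplicative.

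That classification concerns the step from one strategy to two. Later work on variable group size has mostly treated games with two given strategies (Peña 2012; Peña and Nöldeke 2016; Broom et al. 2019), while the diversity of social amoebas has been explained by additional life-history trade-offs (Tarnita et al. 2015). To our knowledge, it is not known how many strategies fluctuating group size can maintain by itself. The competitive exclusion principle (Levin 1970) suggests an answer. In the *Dictyostelium* game each group size contributes one regulating variable, so that sizes up to $K$ give a bound linear in $K$.

In this paper we show that the correct order is $K^{1/3}$ when benefits are sufficiently steep, and the square root of their steepness otherwise. We first prove an upper bound for all distributions and all modes of coexistence. We then construct stable communities whose size is of the same order. They occur on both sides of the branching threshold of Brännström et al. (2011).

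## 2. The *Dictyostelium* game with fluctuating group size

This section specifies the payoffs, the demographic dynamics, and the notions of stability used below.

### 2.1 Payoffs

A player investing $r_i\in[0,1]$ in a group with mean investment $\bar r$ receives

$$P(r_i,\bar r)=(1-r_i)\,e^{a\bar r},$$

where $a>0$ measures the steepness of the benefit. We describe a strategy by the scaled amount it withholds, $y=a(1-r)\in[0,a]$. Up to a constant factor, the payoff is then $y_ie^{-\bar y}$.

A fraction $q_k$ of the groups has size $k$, so that a player joins such a group with probability $p_k=kq_k/\langle k\rangle$. We assume $q_k=0$ for $k>K$, allow $K=\infty$, and write

$$\kappa=\min\{a^{1/2},K^{1/3}\}.$$

### 2.2 Demographic dynamics

Let $\mu=\sum_i x_i\delta_{y_i}$ be a population with strategies $y_1<\dots<y_n$ at frequencies $x_1,\dots,x_n$. Groups form at random, so the expected payoff of strategy $y$ is

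$$W_\mu(y)=y\sum_k p_k\,\Phi_\mu(1/k)^{k-1}e^{-y/k},\qquad \Phi_\mu(t)=\sum_i x_ie^{-y_it}. \tag{1}$$

Frequencies change in time $\tau$ according to the replicator equation

$$\dot x_i=x_i\bigl(W_\mu(y_i)-\overline W\bigr),\qquad \overline W=\sum_jx_jW_\mu(y_j). \tag{2}$$

We say that the strategies *coexist* if some solution has $\limsup_{\tau\to\infty}\min_i x_i(\tau)>0$. This weak requirement covers interior equilibria, cycles, and chaotic attractors.

For a fixed group size $k$, the function $W_\mu$ is always proportional to $ye^{-y/k}$, and the strategy $\min\{k,a\}$ displaces all others. Any uninvadable polymorphism is therefore due to fluctuations.

### 2.3 Evolutionary dynamics

With rare and small mutations, frequencies follow a stable equilibrium of (2), and strategies obey the canonical equation (Dieckmann and Law 1996). On a suitable time scale it reads

$$\dot y_i=x_i\,W_\mu'(y_i). \tag{3}$$

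A *singular coalition* is a population with $x_i>0$, $0<y_i<a$, $W_\mu(y_i)=\overline W$ and $W_\mu'(y_i)=0$ for all $i$. We call it

- *attracting* if it is linearly stable under both (2) and (3);
- a *branching point* if it is attracting and $W_\mu''(y_i)>0$ for all $i$;
- a *stable community* if it is attracting, $W_\mu''(y_i)<0$ for all $i$, and $W_\mu(y)<\overline W$ for every absent strategy $y$.

A stable community thus resists mutants of any size. By the implicit function theorem, it also survives small changes in the group-size distribution.

For a monomorphic population, (1) gives the selection gradient $e^{-y}(1-y/\langle k\rangle)$. If $\langle k\rangle<a$, every monomorphic population therefore evolves to $y=\langle k\rangle$. At this point $W_\mu''$ has the sign of $\langle k\rangle\langle k^{-1}\rangle-2$, so the branching criterion of Brännström et al. (2011) becomes

$$\langle k\rangle\langle k^{-1}\rangle>2. \tag{4}$$

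## 3. Consequences of fluctuating group size for diversity

We first bound the number of coexisting strategies. We then attain the bound, up to a constant factor, in two ways. The proofs are given in the appendices.

### 3.1 Limits to coexistence

**Result 1.** *Suppose that $y_1<\dots<y_n$ coexist under some group-size distribution, which may even vary in time. Then*

$$j<3+2e\sqrt{y_j}\quad(j\le n),\qquad (n-j+1)\,y_j\le 3K\quad(j<n), \tag{5}$$

*and*

$$n<3+\min\{2e\,a^{1/2},\,(2e+3)K^{1/3}\}\le 3+9\kappa. \tag{6}$$

The proof, in Appendix A, rests on a link to numerical integration. For a finite positive measure $\nu$ on the inverse group sizes $t=1/k$, define

$$F(y)=y\int e^{-yt}\,d\nu(t),\qquad E(y)=\frac{1-F(y)}{y}=\int_0^\infty e^{-yt}\,dt-\int e^{-yt}\,d\nu(t). \tag{7}$$

Every payoff function (1) has the form $F$. After normalization, the strategies $y_i$ earn equal payoffs when $E(y_i)=0$, that is, when $\nu$ is an exact quadrature rule for the functions $e^{-y_it}$.

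This also explains the exponents informally. For $n$ strategies near $y$, such a rule needs nodes about $1/y$ apart out to $t\approx n/y$. Reciprocals of integers are about $t^2$ apart, which forces $y\gtrsim n^2$. The rule also needs a node as small as $1/(ny)$, which forces $y\lesssim K/n$.

### 3.2 Communities with prescribed investments

**Result 2.** *Let $n\ge2$, and let $0<y_1<\dots<y_n<a$ satisfy*

$$\sum_i\frac1{y_i}\le\frac{10^{-5}}{n},\qquad \sum_i y_i\le\frac K{110}. \tag{8}$$

*Then there is a distribution on finitely many group sizes between $2$ and $K$ under which these strategies, at suitable frequencies, form a stable community. The distribution can be chosen with $\langle k\rangle\langle k^{-1}\rangle<2$.*

Appendix B constructs the payoff function, and Appendix C proves stability.

In particular, any $n$ distinct strategies below $a$ in the window $[10^5n^2,\,K/(110n)]$ can be made into a stable community. Both ends of this window have the right order. Indeed, for any $n\ge12$ coexisting strategies, (5) places the median $y_{\lceil n/2\rceil}$ in $[n^2/500,\,6K/n]$.

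If $2\le n\le\kappa/450$, any $n$ distinct strategies in $[10^5n^2,\,2\cdot10^5n^2]$ meet the hypotheses of Result 2. Let $N(a,K)$ be the largest size of a stable community over all group-size distributions. We obtain

$$\lfloor\kappa/450\rfloor\le N(a,K)<3+9\kappa\qquad(\kappa\ge900). \tag{9}$$

The same bounds hold for the largest number of coexisting strategies. Thus cycles, chaos, and temporal changes in the distribution increase the maximal diversity by at most a constant factor.

### 3.3 Repetition of the tragedy of the commune

In the proof of Result 2, all strategies except the most cooperative one are rare. Moreover, (4) fails, so these communities do not arise by branching from a monomorphic population. The next construction removes both features, at the price of placing the strategies close together.

**Result 3.** *Let $2\le N\le\kappa/1000$ and $y_0=5\cdot10^5N^2$. Fix positive frequencies $x_1^*,\dots,x_N^*$ with sum one, and fix $\delta>0$. For every sufficiently small $\varepsilon>0$, some distribution on finitely many group sizes between $2$ and $K$ has singular coalitions $\mu_1,\dots,\mu_N$, with $n$ strategies in $\mu_n$, such that:*

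*(a) Every monomorphic population evolves to $\mu_1$.*

*(b) The coalitions $\mu_1,\dots,\mu_{N-1}$ are branching points.*

*(c) The coalition $\mu_N$ is a stable community with frequencies $x_i^*$ and strategies $y_0+i\varepsilon+O(\varepsilon^2)$.*

*(d) For $2\le n\le N$, list the strategies of $\mu_{n-1}$ with any one of them repeated. Some solution of (3) with $n$ distinct strategies starts within $\delta\varepsilon$ of this list in each coordinate and converges to $\mu_n$. Its frequencies are positive and linearly stable under (2) throughout.*

The proof is given in Appendix D. It also identifies the intermediate stages: as $\varepsilon\to0$, the rescaled coalition $\mu_n$ tends to the $n$-point Gaussian quadrature rule of the final community.

In (d), the initial split can be any fixed small fraction of the final spacing, but $\delta$ is chosen before $\varepsilon$. We do not analyze the first mutations that create the split. For that stage in monomorphic populations, see Champagnat and Méléard (2011).

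## 4. Conclusions

The capacity of fluctuating group size to create diversity extends far beyond the first branching. In a game that has a single best strategy at every fixed group size, fluctuations can maintain a number of strategies of order $\min\{a^{1/2},K^{1/3}\}$, and no more. The limit lies well below the number of group sizes because groups contain whole numbers of players and have a maximal size. Criterion (4) decides whether a monomorphic population branches, but communities of maximal order occur whether it holds or fails.

Our lower bounds describe what is possible in principle. They use specially chosen distributions, very large groups, and either rare or very similar strategies. Two questions remain open. One is the best constants in (9). The other is whether the maximal order can be reached with strategies that are both well separated and comparably frequent.

## Appendix A: Upper bounds

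Let $T_K=\{1/k:k\le K\}$, with the point $0$ added if $K=\infty$. Estimates for polynomials sampled at reciprocals of integers also appear, for other purposes, in Zhandry (2012) and Chen et al. (2024). The facts about orthogonal polynomials used here and in Appendix D are classical (Szegő 1975).

**Lemma 1.** *Let $\nu\ne0$ be a finite positive measure on $T_K$, and let $b>0$. Then $E$ has fewer than $3+2e\sqrt b$ distinct zeros in $(0,b]$, and at most $\max\{1,3K/b\}$ in $[b,\infty)$.*

*Proof.* Let $R$ be a polynomial of degree $m$ with only real roots. If $E$ has $m+1$ zeros in an interval, then $R(-d/dy)E$ has a zero $\xi$ there. This follows by applying Rolle's theorem once for each root $c$, after multiplication by $e^{cy}$. At this zero,

$$\int_0^\infty R(t)e^{-\xi t}\,dt=\int R(t)e^{-\xi t}\,d\nu. \tag{A1}$$

Since $F$ increases strictly on $(0,1]$, that interval contains at most one zero of $E$. Suppose that $[1,b]$ contains $2d+1$ zeros, where $d\ge1$, and let $z$ be the smallest. Take

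$$R(t)=\prod_{k=1}^d(1-kt)^2 .$$

We have $0\le R\le1$ on $T_K$, so the right side of (A1) is at most $\int e^{-zt}d\nu=1/z\le1$.

Among monic polynomials $Q$ of degree $d$, the monic Laguerre polynomial minimizes $\int_0^\infty Q^2e^{-s}ds$, with minimum $(d!)^2$. The left side of (A1) is therefore at least $(d!)^4/\xi^{2d+1}$. Hence $(d!)^4\le b^{2d+1}$. Since $d!>\sqrt d\,(d/e)^d$, this forces $d<e\sqrt b$. Thus $[1,b]$ contains fewer than $2+2e\sqrt b$ zeros, which proves the first claim.

Now let $K<\infty$, and suppose that $[b,\infty)$ contains $m\ge2$ zeros. Put $d=\lfloor m/2\rfloor-1$ and consider the Laguerre polynomial

$$Q=L_d^{(2)}=\sum_{j=0}^dL_j^{(1)}=\sum_{j=0}^d(d+1-j)L_j^{(0)} .$$

It has real roots, and orthogonality gives

$$\frac{\int_0^\infty sQ^2e^{-s}ds}{\int_0^\infty Q^2e^{-s}ds}=\frac{\sum_{j=1}^{d+1}j}{\sum_{j=1}^{d+1}j^2}=\frac3{2d+3}.$$

Apply (A1) to $R(t)=(t-1/K)Q(bt)^2$, which is nonnegative on $T_K$. For some $\xi\ge b$, the mean of $t$ under the weight $Q(bt)^2e^{-\xi t}dt$ is then at least $1/K$. This mean decreases with $\xi$, since its derivative is minus a variance. Therefore $1/K\le3/((2d+3)b)$, and $m\le2d+3\le3K/b$. ∎

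*Proof of Result 1.* We may assume $n\ge2$. Choose times $\tau_l\to\infty$ at which all frequencies are bounded away from zero. By (2), the average of $W_\mu(y_i)-W_\mu(y_j)$ over $[0,\tau_l]$ tends to zero.

The measures $\sum_kp_k\Phi_\mu(1/k)^{k-1}\delta_{1/k}$ lie on the compact set $T_K$ and have mass in $[e^{-a},1]$. Along a subsequence, their time averages converge weakly to a measure $\nu\neq0$. The corresponding $F$ takes the same value at all $y_i$. This value is positive, because some $y_i$ is positive. After rescaling $\nu$, all $y_i$ are zeros of $E$.

Lemma 1 with $b=y_j$ gives (5). Taking $b=a$, and $b=K^{2/3}$ when $K$ is finite, gives (6). ∎

## Appendix B: Payoff functions with prescribed maxima

From now on $K$ is finite; if $K=\infty$, replace it by a sufficiently large integer.

For real numbers $\lambda_1,\dots,\lambda_m$, possibly repeated, let $V(\lambda_1,\dots,\lambda_m)$ be the space of real solutions of $\prod_i(d/dt+\lambda_i)\psi=0$. By Rolle's theorem, a nonzero member has at most $m-1$ real zeros, counted with multiplicity.

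For distinct positive $\lambda_i$ and $\psi$ in this space, we use two published inequalities:

$$|\psi'(0)|\le11\Bigl(\sum_i\lambda_i\Bigr)\sup_{t\ge0}|\psi(t)|,\qquad |\psi'(0)|\le\frac{2m-1}{s}\max_{|t|\le s}|\psi(t)|\quad(s>0). \tag{B1}$$

The first is due to Newman (1976), and the second to Borwein and Erdélyi (1996).

**Lemma 2.** *Let $\lambda_1,\dots,\lambda_m>0$ and $S=\sum_i1/\lambda_i$. Let $k_-$ and $k_+$ be integers with*

$$20m\le k_-\le\frac1{20S},\qquad k_+\ge55\sum_i\lambda_i .$$

*If $0\ne\psi\in V(\lambda_1,\dots,\lambda_m)$ and $\psi(1/k)\ge0$ for $k_-\le k\le k_+$, then $\int_0^\infty\psi\,dt>0$.*

*Proof.* Normalize $\int_0^\infty|\psi|\,dt=1$ and put $T=1/k_-$. We first show, without any sign assumption, that

$$\int_0^\infty|\psi'|\,dt\le11\sum_i\lambda_i,\qquad \int_0^Tt^2|\psi'|\,dt\le4mT,\qquad \int_T^\infty|\psi|\,dt\le0.04. \tag{B2}$$

By continuity, it suffices to treat distinct $\lambda_i$.

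By the Hahn–Banach and Riesz theorems, each inequality in (B1) represents $\psi'(0)$ as $\int\psi\,d\omega$, where the total variation of $\omega$ is at most the stated constant. The measure $\omega$ lies on $[0,\infty)$ in the first case and on $[-s,s]$ in the second. The space is translation invariant, so $\psi'(t)=\int\psi(t+v)\,d\omega(v)$. Integrating over $t$ gives the first estimate in (B2), and also $\int_s^\infty|\psi'|\,dt\le2m/s$. Multiplying the latter by $2s$ and integrating over $0<s<T$ gives the second estimate.

For the third, write $\psi=\sum_i\alpha_ie^{-\lambda_it}$ and $R(z)=\sum_i\alpha_i/(z-\lambda_i)$. On the imaginary axis, $R(z)=-\int_0^\infty e^{zt}\psi\,dt$, so $|R|\le1$ there. The maximum principle gives

$$|R(z)|\le\prod_i\left|\frac{z+\lambda_i}{z-\lambda_i}\right|\qquad(\operatorname{Re}z\ge0).$$

Let $\Gamma$ consist of the two rays leaving $1/(2S)$ at angles $\pm\pi/4$. Since $\lambda_i\ge1/S$, we have $|z-\lambda_i|^2\ge\lambda_i^2/8$ on $\Gamma$. Together with $|z+\lambda_i|^2=|z-\lambda_i|^2+4\lambda_i\operatorname{Re}z$, this yields $|R(z)|\le e^{16S\operatorname{Re}z}$ on $\Gamma$.

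By residues, $\psi(t)=(2\pi i)^{-1}\int_\Gamma e^{-zt}R(z)\,dz$ for $t>0$. As $T\ge20S$,

$$\int_T^\infty|\psi|\,dt\le\frac{\sqrt2}{\pi}\int_{1/(2S)}^\infty\frac{e^{-4Sx}}x\,dx\le\frac{\sqrt2}{2\pi e^2}<0.04 .$$

We now bound the negative part $\psi^-$. Consider $I=[1/(k+1),1/k]$ with $k_-\le k<k_+$. Since $\psi$ is nonnegative at both ends, $\psi^-\le\frac12\int_I|\psi'|$ on $I$. Also, $|I|\le2t^2$ for $t\in I$. On $[0,1/k_+]$ we have $\psi^-\le\int_0^\infty|\psi'|$. Thus (B2) gives

$$\int_0^\infty\psi^-dt\le\frac{11\sum_i\lambda_i}{k_+}+\frac{4m}{k_-}+0.04\le0.44,$$

and $\int_0^\infty\psi\,dt=1-2\int_0^\infty\psi^-dt>0$. ∎

The next proof uses the extremal approach to moment problems (Karlin and Studden 1966), in the discrete form studied by Prékopa (1990).

**Lemma 3.** *Let $y_1,\dots,y_n>0$, possibly repeated, satisfy (8). There is a positive measure $\nu$ on $\{1/k:2\le k\le K\}$, with at least $n$ atoms, such that*

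$$E(y)=h(y)\prod_i(y-y_i)^2,$$

*where $h$ is smooth and positive on $(0,\infty)$.*

*Proof.* Put $V=V(y_1,y_1,\dots,y_n,y_n)$ and $k_1=2500n$. Consider the linear program

$$\text{maximize }\int_0^\infty v\,dt\quad\text{over }v\in V\text{ with }v(1/k)\le1\text{ for }k_1\le k\le K .$$

It is feasible. By Lemma 2, the objective strictly decreases along every nonzero recession direction. The maximum is therefore attained at a vertex $v$. Duality gives a positive measure $\nu$, supported on the nodes where $v=1$, such that

$$\int\psi\,d\nu=\int_0^\infty\psi\,dt\qquad(\psi\in V). \tag{B3}$$

Hence $E$ vanishes at the $y_i$ to at least twice their multiplicities, and $h$ is smooth. It remains to determine its sign.

At a vertex, $1-v$ vanishes at $2n$ or more nodes. It belongs to a space of the above type of dimension $2n+1$. It therefore has exactly $2n$ real zeros $t_1<\dots<t_{2n}$, all simple. Since $1-v\to1$ at infinity, it has the sign of $\Pi(t)=\prod_j(t-t_j)$. It follows that $\Pi(1/k)\ge0$ for *every* positive integer $k$: the constraints cover $k_1\le k\le K$, and all other nodes lie outside $[t_1,t_{2n}]$.

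For $y\ge0$, let $\phi_y(t)$ be the divided difference of $z\mapsto e^{-zt}$ at $y_1,y_1,\dots,y_n,y_n,y$. Subtract the unique member of $V$ that interpolates $\phi_y$ at the $t_j$, and call the difference $\psi_y$. This is a nonzero member of $V(y_1,y_1,\dots,y_n,y_n,y)$, so the $t_j$ are its only real zeros, and they are simple.

The function $\psi_y$ depends continuously on $y$, and $\psi_0=(1-v)/\prod_iy_i^2$. Thus every $\psi_y$ has the sign of $\Pi$. Using (B3) and the fact that $\psi_y$ vanishes on the support of $\nu$, we find for $y>0$ that

$$h(y)=\int\phi_y\,(dt-d\nu)=\int\psi_y\,(dt-d\nu)=\int_0^\infty\psi_y\,dt .$$

For $y\ge k_1$, the reciprocals of the $2n+1$ exponents sum to at most $4.2\cdot10^{-4}/n$. Lemma 2, with $k_-=100n$ and $k_+$ sufficiently large, gives $h(y)>0$. In particular $F(k_1)<1$, because $k_1<\min_iy_i$. Since $\nu$ lies in $t\le1/k_1$, the function $F$ increases on $(0,k_1]$. Hence $h>0$ there as well.

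Finally, $F'$ has at least $2n-1$ zeros with multiplicity. If $\nu$ has $s$ atoms, then $F'$ is a nonzero member of a space of the above type of dimension $2s$. Hence $s\ge n$. ∎

## Appendix C: Stability

We use a form of the stabilization argument of Fisher and Fuller (1958) that also applies to nonlinear equations. Below, $|\cdot|$ is the Euclidean norm.

**Lemma 4.** *Let $M_0$ be a real matrix with positive leading principal minors. There are a norm $\|\cdot\|$ and a number $\eta>0$ with the following property. Suppose that $|M-M_0|<\eta$ and $D=\operatorname{diag}(d_j)$, with $d_j>0$ and $d_{j+1}<\eta d_j$. Then the one-sided derivative of $\|\cdot\|$ at $\beta$ in the direction $-MD\beta$ is at most $-\frac12|D\beta|$. In particular, $-MD$ is stable.*

*Proof.* Factor $M_0=LU$, with $L$ unit lower triangular and $U$ upper triangular with positive diagonal. Choose $\theta_j>0$ successively so that $\theta_jU_{jj}\ge2+\sum_{i<j}\theta_i|U_{ij}|$. Put $\xi=L^{-1}\beta$ and $\|\beta\|=\sum_j\theta_j|\xi_j|$.

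In the coordinates $\xi$, the given direction is $-\tilde UD\xi$, where $\tilde U=L^{-1}M(DLD^{-1})$. Since $DLD^{-1}=I+O(\eta)$, we have $\tilde U=U+O(\eta)$. For small $\eta$, the derivative is at most

$$\sum_j\Bigl(-\theta_j\tilde U_{jj}+\sum_{i\ne j}\theta_i|\tilde U_{ij}|\Bigr)d_j|\xi_j|\le-\sum_jd_j|\xi_j|\le-\tfrac12|D\beta| .\qquad∎$$

*Proof of Result 2.* Take $\nu$ from Lemma 3. For a target population $\sigma=\sum_ix_i^*\delta_{y_i}$, define the group-size distribution by

$$p_k\propto\nu(\{1/k\})\,\Phi_\sigma(1/k)^{1-k},\qquad q_k\propto p_k/k. \tag{C1}$$

Up to a positive constant, which we absorb into time, (1) becomes

$$W_\mu(y)=y\int e^{-yt}\left(\frac{\Phi_\mu(t)}{\Phi_\sigma(t)}\right)^{1/t-1}d\nu(t). \tag{C2}$$

Thus $W_\sigma=F=1-yE$. Its global maxima are exactly the $y_i$, and they are nondegenerate. We must choose $x^*$ so that $\sigma$ is attracting.

**The interaction matrix.** A small change $\delta\mu$ at $\sigma$ changes $W(y)$, to first order, by $\int A(y,z)\,\delta\mu(dz)$, where

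$$A(y,z)=y\int\Bigl(\frac1t-1\Bigr)\frac{e^{-(y+z)t}}{\Phi_\sigma(t)}\,d\nu(t).$$

Put $\ell_1f=f'(y_1)$ and $\ell_if=f(y_i)-f(y_1)$ for $i\ge2$. Let $M_{ij}=-\ell_i\ell_jA$, with $\ell_i$ acting on $y$ and $\ell_j$ on $z$. Let $M'$ be the submatrix with $i,j\ge2$. We claim that at $x^*=(1,0,\dots,0)$,

$$\text{all principal minors of }M'\text{ are positive, and }\det M\ge0. \tag{C3}$$

Take any $y_1=z_0<z_1<\dots<z_m$, and put $f_i(t)=z_ie^{-z_it}$. For $0<t<1$, define

$$g_0(t)=1=(1-t)\int_{-\infty}^0e^ve^{-vt}dv,\qquad g_j(t)=(1-t)\int_0^{z_j-z_0}e^{-vt}dv\quad(j\ge1).$$

Since $\Phi_\sigma(t)=e^{-z_0t}$, we have

$$\int f_ig_0\,d\nu=F(z_i),\qquad \int f_ig_j\,d\nu=A(z_i,z_0)-A(z_i,z_j).$$

Let $\Delta=\det\bigl(\int f_ig_j\,d\nu\bigr)_{i,j=0}^m$. The functions $g_0,g_1,g_2-g_1,\dots,g_m-g_{m-1}$ are $1-t$ times positive mixtures of $e^{-vt}$ over consecutive intervals of $v$. All determinants $\det(e^{-v_jt_l})$ of a given order, with increasing $v_j$ and increasing $t_l$, are nonzero and have the same sign. Hence $\det(f_i(t_l))$ and $\det(g_j(t_l))$ both have this sign. The Cauchy–Binet formula gives $\Delta\ge0$. The inequality is strict if $m+1\le n$, because $\nu$ has at least $n$ atoms.

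If $z_1,\dots,z_m$ are among $y_2,\dots,y_n$, column $0$ consists of ones. Subtracting row $0$ from the other rows identifies $\Delta$ with the corresponding principal minor of $M'$. For the points $y_1,y_1+s,y_2,\dots,y_n$, the same operation and $F'(y_1)=0$ give $\Delta/s^2\to\det M$ as $s\downarrow0$. This proves (C3).

**Demographic stability.** Choose $x_i^*=\varepsilon^{i-1}$ for $i\ge2$. Write $x=(x_2^*,\dots,x_n^*)^{\mathsf T}$ and $D=\operatorname{diag}(x)$. In the coordinates $x_2,\dots,x_n$, the Jacobian of (2) is $-D(I-\mathbf 1x^{\mathsf T})M'$. It is similar to $-(I-\mathbf 1x^{\mathsf T})M'D$, which is stable for small $\varepsilon$ by (C3) and Lemma 4.

**Convergence stability.** Let $J$ be the Jacobian of the gradients $W_\mu'(y_i)$ with respect to the strategies, with frequencies determined by $\ell_iW_\mu=0$ for $i\ge2$. Since $M'$ is invertible, $J$ extends continuously to $\varepsilon=0$.

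At $\varepsilon=0$, moving $y_j$ with $j\ge2$ has no first-order effect on the population, because $x_j^*=0$ and $F'(y_j)=0$. The only nonzero entry in column $j$ is therefore $J_{jj}=F''(y_j)<0$. Moving $y_1$ and eliminating the induced changes in frequency gives

$$J_{11}=F''(y_1)-\frac{\det M}{\det M'}<0 .$$

Thus $J$ is triangular with negative diagonal. After conjugation by a suitable positive diagonal matrix, it is strictly diagonally dominant by rows. This property persists for small $\varepsilon$, and survives multiplication of the rows by $x_i^*$. Gershgorin's theorem now gives linear stability under (3).

Finally, at $\varepsilon=0$ the strategy $y_1$ is a monomorphic singular strategy with $F''(y_1)<0$. By Sect. 2.3, $\langle k\rangle\langle k^{-1}\rangle<2$, and this persists for small $\varepsilon$. ∎

## Appendix D: Chains of branching points

We prove Result 3. All limits refer to $\varepsilon\to0$, with $N$, $x^*$ and $\delta$ fixed.

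**The distribution.** Introduce a coordinate $u$ and a small parameter $\rho$ by

$$y=\frac{y_0}{1-\varepsilon u/y_0}=y_0+\varepsilon u+O(\varepsilon^2),\qquad \rho=\frac{\varepsilon^2}{y_0^2}.$$

Let $\sigma$ have frequency $x_i^*$ at $u=i$, and let $y_i^*$ be the corresponding strategies. For small $\varepsilon$, condition (8) holds for the list $y_1^*,\dots,y_N^*$, and also for this list taken twice. Lemma 3 gives measures $\nu_1$ and $\nu_2$, respectively. Put

$$\nu=\varepsilon^{2N}\nu_1+(1-\varepsilon^{2N})\nu_2,$$

and define the group-size distribution by (C1). The global maxima of $W_\sigma$ are again exactly the $y_i^*$, and they are nondegenerate.

**Expansion of payoffs.** The masses of $\nu_1$ and $\nu_2$ are at most $e^{y_1^*}/y_1^*$. Their error functions (7) are thus uniformly bounded and analytic on the complex disc $|y-y_0|\le1$. They have $2N$ and $4N$ zeros, respectively, within $O(\varepsilon)$ of $y_0$. Dividing out these zeros and using the maximum principle gives $E=O(\varepsilon^{4N})$ for $y-y_0=O(\varepsilon)$. Cauchy's estimates then yield

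$$y\int t^je^{-yt}d\nu=\frac{j!}{y^j}+O(\varepsilon^{4N-j})\qquad(j<4N). \tag{D1}$$

Put $s=-\varepsilon t$ and $\hat u=(y-y_0)/\varepsilon=u/(1-\varepsilon u/y_0)$, and let

$$\Lambda(s)=\log\frac{\int e^{s\hat u}d\mu}{\int e^{s\hat u}d\sigma}.$$

The power in (C2) equals $\exp\{-(s+\varepsilon)\Lambda(s)/s\}$. Since $\Lambda(0)=0$, it is jointly analytic near $s=\varepsilon=0$. Its Taylor coefficients in $s$ are $(b_j+O(\varepsilon))/j!$, where

$$\sum_jb_j(\mu)\frac{s^j}{j!}=\frac{\int e^{su}d\sigma}{\int e^{su}d\mu}. \tag{D2}$$

Substituting into (C2), and using (D1) and $-\varepsilon/y=\rho u-\varepsilon/y_0$, gives

$$W_\mu=\sum_{j<4N}\bigl(b_j(\mu)+O(\varepsilon)\bigr)\Bigl(\rho u-\frac\varepsilon{y_0}\Bigr)^j+O(\varepsilon^{4N}).$$

Here the coefficients do not depend on the evaluation point $u$. The estimates are uniform on bounded complex sets of $u$-coordinates and frequencies with sum one, so they may be differentiated. Hence, for $1\le j\le2N-1$,

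$$\text{every divided difference of }W_\mu\text{ of order }j\text{ in }u\text{ equals }\rho^j\bigl(b_j(\mu)+O(\varepsilon)\bigr). \tag{D3}$$

Write $m_j=\int u^jd\mu$ and $m_j^*=\int u^jd\sigma$. By (D2), $b_j$ equals $-m_j$ plus a polynomial in the lower moments. If $m_i=m_i^*$ for all $i<j$, then $b_j=m_j^*-m_j$.

**Demographic stability.** Fix $n\le N$ and consider strategies $u_1<\dots<u_n$. Let $\omega_j$ be the monic Newton polynomial of degree $j$ for the list $u_1,\dots,u_n,u_1,\dots,u_n$. At each $u_i$, the function $W_\mu$ agrees in value and slope with its Hermite interpolant

$$\text{const}+\sum_{j=1}^{2n-1}\rho^j\beta_j\omega_j,\qquad \beta_j=b_j+O(\varepsilon).$$

Demographic equilibrium means $\beta_1=\dots=\beta_{n-1}=0$. In the limit, this is the Vandermonde system $m_j=m_j^*$, $0\le j<n$, for the frequencies. Let $\mathcal U_n$ be the open set of strategy vectors for which its solution is positive. On compact subsets of $\mathcal U_n$, the implicit function theorem gives equilibrium frequencies that converge, with their derivatives, to this solution.

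Under (2),

$$\dot m_i=\sum_{j<n}\operatorname{Cov}_\mu(u^i,\omega_j)\,\rho^j\beta_j .$$

In the coordinates $\beta=(\beta_1,\dots,\beta_{n-1})$, this has the form $\dot\beta=-MD\beta$, with $D=\operatorname{diag}(\rho^j)$ and $M\to LGU$. Here $L$ and $U$ are unit lower and unit upper triangular, and $G$ is the positive definite covariance matrix of $u,\dots,u^{n-1}$. The leading principal minors of $LGU$ equal those of $G$. By Lemma 4, the equilibria over any compact subset of $\mathcal U_n$ are linearly stable for small $\varepsilon$.

**The singular coalitions.** Insert these frequencies into (3), and write $\mathbf u=(u_1,\dots,u_n)$. After rescaling time,

$$\dot{\mathbf u}=\sum_{j=n}^{2n-1}\rho^j\beta_j\bigl(Z_j+O(\varepsilon)\bigr),\qquad Z_j=\bigl(x_i\,\omega_j'(u_i)\bigr)_{i=1}^n, \tag{D4}$$

where $Z_j$ is formed with the limiting frequencies. The $Z_j$ are linearly independent, since a nonzero polynomial of degree below $2n$ cannot have $n$ double zeros.

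Regard the moments as functions on $\mathcal U_n$, again using the limiting frequencies. For $j\ge n$, the polynomial $\omega_j$ vanishes at every $u_i$. A variation of the population therefore satisfies $\int\omega_j\,\delta\mu=Z_j\cdot\delta\mathbf u$. The moments of order below $n$ are constant, so

$$Z_j-\nabla m_j\in\operatorname{span}\{\nabla m_n,\dots,\nabla m_{j-1}\}. \tag{D5}$$

Consequently $\beta=(\beta_n,\dots,\beta_{2n-1})$ gives local coordinates. In them, (D4) reads $\dot\beta=-MD\beta$, with $D=\operatorname{diag}(\rho^j)$ and $M\to LZ^{\mathsf T}Z$. Here $L$ is unit lower triangular and $Z$ has columns $Z_j$. The limiting matrix again has positive leading principal minors.

In the limit, $\beta=0$ means $m_j=m_j^*$ for all $j\le2n-1$. The solution is the $n$-point Gaussian quadrature rule $\sigma_n$ of $\sigma$, whose weights are positive. For small $\varepsilon$, there is thus a locally unique singular coalition $\mu_n\to\sigma_n$. By Lemma 4, it is attracting, and its basin contains a neighbourhood of $\sigma_n$ in $\mathcal U_n$ that is independent of $\varepsilon$.

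Local uniqueness gives $\mu_N=\sigma$, which proves (c). Statement (a) follows from Sect. 2.3. For $n<N$, (D3) gives

$$W_{\mu_n}(u)-\overline W=\rho^{2n}\,\omega_n(u)^2\bigl(m_{2n}^*-m_{2n}(\sigma_n)+o(1)\bigr).$$

The difference of moments equals $\int\pi_n^2\,d\sigma>0$, where $\pi_n$ is the monic orthogonal polynomial of degree $n$ for $\sigma$. This proves (b).

**Separation of time scales.** To prove (d), we adapt the singular perturbation argument of Tikhonov (1952). For $n\le l\le2n-1$, let $\mathcal S_l\subset\mathcal U_n$ be the manifold on which $m_j=m_j^*$ for all $j<l$. Measure time in units of $\rho^{-l}$. We claim that solutions of (D4) whose initial points converge to a point of $\mathcal S_l$ converge to the corresponding solution of

$$\dot{\mathbf u}=(m_l^*-m_l)\,\nabla_{\mathcal S_l}m_l, \tag{D6}$$

uniformly on compact intervals of its existence. The gradient is taken in the induced Euclidean metric.

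Put $\tilde\beta=(\beta_j)_{n\le j<l}$ and $\zeta=(\rho^{j-l}\beta_j)_{n\le j<l}$. Near any point of $\mathcal S_l$, Lemma 4 applies to the corresponding leading block of $M$. It gives

$$\frac{d^+}{d\tau}\|\tilde\beta\|\le-\tfrac12|\zeta|+O(1),\qquad\text{where }|\zeta|\ge|\tilde\beta|/\rho .$$

While the solution stays in this neighbourhood, it follows that $\tilde\beta\to0$ uniformly, and that $\int_I|\zeta|\,d\tau\le C|I|+o(1)$ on each time interval $I$. By (D4), the length of the path over $I$ obeys a bound of the same form. The solutions therefore stay in the neighbourhood for a fixed time, and subsequences converge uniformly to Lipschitz curves in $\mathcal S_l$.

Let $\mathcal P(\mathbf u)$ be the orthogonal projection onto the orthogonal complement of $Z_n,\dots,Z_{l-1}$. By (D5), on $\mathcal S_l$ it is the projection onto the tangent space. From (D4),

$$\mathcal P\dot{\mathbf u}=b_l\,\mathcal PZ_l+o(1)\,(1+|\zeta|).$$

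The paths converge uniformly and have bounded lengths, so we may integrate this identity and pass to the limit. Every limit curve solves (D6), and is thus unique. Covering a compact piece of its orbit by finitely many such neighbourhoods proves the claim.

**Passage to the next coalition.** Let $n\ge2$. Probability measures with $n$ atoms correspond to symmetric tridiagonal $n\times n$ matrices with positive off-diagonal entries, their Jacobi matrices. The atoms are the eigenvalues.

On $\mathcal S_{2n-2}$, the leading block of order $n-1$ is the Jacobi matrix of $\sigma_{n-1}$. The last off-diagonal entry $c>0$ and the last diagonal entry $\alpha\in\mathbb R$ are free coordinates. For a constant $\gamma>0$, we have $m_{2n-2}=\text{const}+\gamma c^2$. At fixed $c$, we have $m_{2n-1}=\text{const}+\gamma c^2\alpha$. Let $(c^*,\alpha^*)$ be the coordinates of $\sigma_n$.

Start with $\alpha$ equal to the chosen atom of $\sigma_{n-1}$, and with a fixed $c<\min\{\delta/2,c^*\}$. At $c=0$, the eigenvalues are the atoms of $\sigma_{n-1}$ with the chosen one repeated. Weyl's inequality gives $|\partial u_i/\partial c|\le1$. For small $\varepsilon$, the starting strategies therefore lie within the distance required in (d).

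Under (D6) with $l=2n-2$, the coordinate $c$ increases towards $c^*$, and $\dot{\mathbf u}$ is orthogonal to $\partial_\alpha\mathbf u$. Taking the trace shows that $\sum_i\partial_\alpha u_i=1$, so $|\partial_\alpha\mathbf u|\ge n^{-1/2}$. Since $|\partial_c\mathbf u|\le n^{1/2}$, orthogonality gives $|\dot\alpha|\le n\dot c$. The orbit thus stays in a compact subset of $\mathcal S_{2n-2}$ and converges to a point with $c=c^*$, which lies in $\mathcal S_{2n-1}$.

From that point, (D6) with $l=2n-1$ moves $\alpha$ monotonically to $\alpha^*$. Apply the claim to these two orbits in turn. A diagonal argument supplies times at which the solutions of (D4) converge to the end point of each. For small $\varepsilon$, the solution therefore remains in a fixed compact subset of $\mathcal U_n$, where its frequencies are positive and stable, and enters the fixed neighbourhood attracted to $\mu_n$. There are only finitely many choices of $n$ and of the repeated strategy, so (d) follows. ∎
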